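# Simpler Algorithms for Theory Revision with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldsmith, Sloan, Szörényi and Turán proved that an $m$-term monotone DNF formula on $n$ variables can be revised with $O(m^3e\log n)$ queries, where $e$ is its revision distance from the target under additions and deletions. We give a short, self-contained proof, using a nine-line algorithm that never backtracks and needs no estimate of $e$. It asks at most $m+e+1$ proper equivalence queries and $O(m(m+e)\log n)$ membership queries, which also improves the bound. We add short proofs of their two other theorems, on unate DNF and on read-once formulas, and extend the first of these from two terms to any number.

## 1 INTRODUCTION

A bank approves a loan when the application meets every condition on one of several checklists. The regulations change slightly, and the checklists begin to give wrong answers. A compliance officer can point out a wrong decision and can rule on hypothetical applications. The bank would like the number of questions put to the officer to reflect the size of the change, rather than the length of the application form.

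This is the problem of *theory revision* for monotone DNF. The main theorem of Goldsmith, Sloan, Szörényi and Turán [5, Theorem 6] solves it with $O(m^3e\log n)$ queries. Our purpose is to give a simpler proof of that theorem. After describing the model and the earlier work, we explain where the simplification comes from.

### 1.1 MODEL OF THEORY REVISION

The learner is given an *initial theory* $\varphi$ and must identify an unknown *target* $f$ by membership and equivalence queries. The *revision distance* is the least number of edits that turn $\varphi$ into a formula for $f$.

We use the two sets of edits from [5]. In the *deletions-only* model, an edit replaces one occurrence of a variable by a constant. In a DNF, this removes a literal or a whole term. In the *general* model, an edit may also add a literal to a term.

### 1.2 RELATED WORK

Mooney [10] studied revision under syntactic distance in the PAC model, and Sloan and Turán [12] introduced the query model used here. Goldsmith and Sloan [4] treated 2-term monotone DNF with general edits. The paper [5] treated monotone DNF with any number of terms, 2-term unate DNF, and read-once formulas. Journal treatments of these classes appear in [7, 6]. Our comparisons of algorithms and bounds refer to [5].

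Several of our ingredients are known:

- Angluin [1] learns monotone DNF by shrinking positive counterexamples.
- Our outer loop intersects a counterexample with a stored term if it can, and otherwise starts a new term. This is essentially the outer loop of [5]. The pattern goes back to Angluin, Frazier and Pitt [2].
- Binary search for a shortest prefix with a monotone property is a standard way to extract minimal sets; see Hemery, Lecoutre, Sais and Boussemart [8]. Marques-Silva and Janota [9] discuss the general problem.
- Section 4 uses the method of Blum, Hellerstein and Littlestone [3] for discovering relevant variables one at a time.
- Section 5 keeps the sensitizing assignments and maximal constant subformulas of [12, 5], and combines them with Shapiro's divide-and-query search [11].

No result from these papers is assumed below.

### 1.3 DISCUSSION OF OUR RESULTS

The algorithm of [5] builds a new hypothesis term by starting from part of an initial term and adding variables from a counterexample. This creates two difficulties. First, the counterexample may contain several target terms, so the added variables may belong to different ones. That algorithm therefore tests for "pivots" and restarts when it finds one, and its analysis treats ambiguous counterexamples separately. Second, the initial term may be the wrong one to start from. That algorithm therefore keeps an edit budget, abandons attempts that exceed it, and guesses $e$ by doubling.

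We avoid the first difficulty by letting terms only shrink. Each binary search cuts the term down to its shortest positive prefix. The last variable of that prefix belongs to *every* target term that the prefix contains. The analysis can thus choose a target term with hindsight, and all earlier steps will have been correct for that choice.

We avoid the second difficulty by making exactly one search per initial term after each counterexample. Any unfinished work produces another counterexample later. Each counterexample is then paid for by one target term or one edit, so no budget is needed.

For $e\ge1$, the total numbers of queries compare as follows.

| Class | Edits | Bound in [5] | Bound here |
|---|---|---|---|
| $m$-term monotone DNF | general | $O(m^3e\log n)$ | $O(m(m+e)\log n)$ |
| $m$-term unate DNF | general | $O(e^2\log n)$ for $m=2$ | $O(em(m+e)\log n)$ for all $m$ |
| read-once | deletions only | $O(e\log n)$ | $O(e\log n)$ |

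All three algorithms are deterministic, run in polynomial time, use proper hypotheses, and are not told $e$. The proof of the main theorem is complete at the end of Section 3.

## 2 NOTATION

There are $n\ge2$ variables, and logarithms are to base 2. An instance $x$ is *positive* if $f(x)=1$ and *negative* otherwise. The membership query $\mathrm{MQ}(x)$ returns $f(x)$. The equivalence query $\mathrm{EQ}(H)$ either confirms that the formula $H$ computes $f$, or returns a *counterexample* $x$ with $H(x)\ne f(x)$. It is *proper* if $H$ lies in the class being revised. As in [5], the two constants are allowed as hypotheses.

A term is a set of literals. The empty term is true, and the empty disjunction is false. We write $\triangle$ for symmetric difference.

Suppose that $f$ is within distance $e$ of $\varphi=t_1\vee\dots\vee t_m$ in the general model. Let $J\subseteq\{1,\dots,m\}$ index the terms that survive the edits, and let $T_j$ be the edited form of $t_j$. Then

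$$
f=\bigvee_{j\in J}T_j
\qquad\text{and}\qquad
\sum_{j\in J}|t_j\mathbin{\triangle}T_j|\le e. \tag{1}
$$

This is all we use about the revision distance of DNF formulas.

## 3 REVISING MONOTONE DNF

In this section the terms $t_i$ and $T_j$ are monotone. We identify an instance with the set of variables that it makes true. Thus terms and instances are both sets of variables, and a set is positive exactly when it contains some $T_j$.

### 3.1 DESCRIPTION OF ALGORITHM

The hypothesis $H$ is a list of terms, read as their disjunction. Each term $h$ carries a set $K(h)$ of variables known to be necessary to it. A term keeps its identity, and its set $K(h)$, when its value changes.

**Algorithm 1** REVISE$(t_1\vee\dots\vee t_m)$

```
1  H := the empty list
2  while EQ(H) returns a counterexample x do
3      if MQ(h ∩ x) = 1 for some term h of H then
4          choose one such h, and put h := h ∩ x
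5      else append to H a new term h := x, with K(h) := ∅
6      for i = 1, ..., m do
7          order h so that its variables in t_i ∪ K(h) come first
8          h := the shortest positive prefix of h
9          add the last variable of this prefix, if any, to K(h)
```

Since $f$ is monotone, Line 8 can be carried out on a positive set $h$ by binary search over the prefix lengths $0,\dots,|h|$. This takes at most $\lceil\log(n+1)\rceil$ membership queries.

A *round* is one execution of Lines 3–9. It *belongs to* the term chosen in Line 4 or created in Line 5, and it changes no other term.

### 3.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 1** *The terms of $H$ are always positive and never gain variables. Each execution of Line 4 removes at least one variable.*

*Proof.* While all its terms are positive, $H$ implies $f$. So the next counterexample $x$ is positive and contains no term of $H$. Hence Line 5 creates a positive term, and Line 4 replaces a term by a positive strict subset. Line 8 replaces a term by a positive subset. $\square$

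Now stop the algorithm after any finite number of rounds. For each term $h$, choose a *label* $j\in J$ such that the final value of $h$ contains $T_j$. Since terms only shrink, **$h$ has contained $T_j$ ever since it was created.**

**Lemma 2** *Different terms have different labels.*

*Proof.* Suppose that $h$ and a later term $h'$ both have label $j$, and that $h'$ was created from the counterexample $x$. At that time $T_j\subseteq h\cap x$. So the test in Line 3 succeeded and no term was created, a contradiction. $\square$

**Lemma 3** *At most $1+|t_j\mathbin{\triangle}T_j|$ rounds belong to a term $h$ with label $j$.*

*Proof.* The prefix found in Line 8 contains $T_j$. If it is nonempty, removing its last variable makes it negative, so that variable lies in $T_j$. Thus $K(h)\subseteq T_j$ at all times.

Consider the pass $i=j$ in a round belonging to $h$. If the prefix is not contained in $t_j\cup K(h)$, then by Line 7 its last variable lies outside that set. Line 9 then adds a new variable of $T_j\setminus t_j$ to $K(h)$. This can happen at most $|T_j\setminus t_j|$ times.

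So once $h$ has had $|T_j\setminus t_j|+1$ rounds, one of its prefixes has been contained in $t_j\cup K(h)$. From then on,

$$T_j\subseteq h\subseteq t_j\cup T_j .$$

By Lemma 1, each further round belonging to $h$ removes a variable from it. There are therefore at most $|t_j\setminus T_j|$ further rounds. $\square$

**Theorem 4** *Let $\varphi$ be an $m$-term monotone DNF, and let $f$ satisfy (1) with monotone terms $T_j$. Algorithm 1 identifies $f$ in polynomial time, using at most*

$$m+e+1\ \text{ equivalence queries and }\ m(m+e)\bigl(1+\lceil\log(n+1)\rceil\bigr)\ \text{ membership queries.}$$

*Every hypothesis is a monotone DNF with at most $m$ terms.*

*Proof.* Wherever we stop the algorithm, Lemma 2 shows that $H$ has at most $|J|\le m$ terms. By Lemmas 2 and 3, the number of rounds so far is at most

$$\sum_{j\in J}\bigl(1+|t_j\mathbin{\triangle}T_j|\bigr)\le m+e .$$

So one of the first $m+e+1$ equivalence queries succeeds. Each round asks at most $m$ membership queries in Line 3 and makes $m$ binary searches. The remaining work consists of elementary operations on sets of at most $n$ variables. $\square$

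For $e\ge1$ we have $m(m+e)\le2m^2e$. Theorem 4 therefore gives both bounds of [5, Theorem 6], namely $O(m^3e\log n)$ membership queries and $O(e+m)$ equivalence queries. The case $e=0$ is settled by asking $\mathrm{EQ}(\varphi)$ first.

If a budget $e$ is supplied, as it is to the main procedure of [5], one can report failure on receiving counterexample number $m+e+1$. The query bounds then hold whatever the true distance is, and the algorithm succeeds whenever that distance is at most $e$.

## 4 REVISING UNATE DNF

A DNF is *unate* if each variable occurs in it with only one sign. We make the same assumptions as [5]: both $\varphi$ and the formula in (1) are unate, and a variable occurring in both has the same sign in both. The signs of variables outside $\varphi$ are unknown.

### 4.1 DESCRIPTION OF ALGORITHM

We maintain a set $R$ of variables with known signs, initially the variables of $\varphi$. Let $x^R$ be the instance $x$ with all variables outside $R$ set to 0, and put $f_R(x)=f(x^R)$.

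The algorithm works in *phases*. Each phase starts Algorithm 1 afresh with initial theory $\varphi$ and target $f_R$, treating the signed variables of $R$ as its monotone variables. A membership query to $f_R$ costs one membership query to $f$. Each hypothesis $H$ is submitted as an equivalence query for $f$, and we stop if it is correct.

Given a counterexample $x$, we know that $f(x)=1-H(x)$, and we ask $\mathrm{MQ}(x^R)$.

1. If $f(x^R)=f(x)$, then $f_R(x)\ne H(x)$. We pass $x$, restricted to $R$, to Algorithm 1 as its counterexample.

2. Otherwise, consider a path from $x$ to $x^R$ that flips their differing bits one at a time. With $O(\log n)$ queries, binary search finds consecutive instances on this path, one positive and one negative. They differ in one variable $v\notin R$. We add $v$ to $R$, with the sign that is true in the positive instance, and start a new phase.

### 4.2 CORRECTNESS AND QUERY COMPLEXITY

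**Lemma 5** *There are at most $e+1$ phases. In each of them, $f_R$ has a representation (1) that uses only variables of $R$, with their recorded signs.*

*Proof.* In Case 2, some $T_j$ is satisfied by the positive instance and not by the negative one. That term contains $v$ with the recorded sign, so the sign is correct. Since $v$ does not occur in $\varphi$, this literal lies in $T_j\setminus t_j$. By (1), there are at most $e$ such variables.

To obtain $f_R$ from (1), discard each term that contains an unnegated variable outside $R$. From the other terms, erase the negated variables outside $R$. No erased literal occurs in $\varphi$, so the sum in (1) does not increase. $\square$

**Theorem 6** *An $m$-term unate DNF at distance $e\ge1$ from the target can be revised in polynomial time with $O(em(m+e)\log n)$ queries. Every hypothesis is a unate DNF with at most $m$ terms.*

*Proof.* Within a phase, Algorithm 1 receives only valid answers for $f_R$. By Lemma 5 and Theorem 4, the phase uses $O(m(m+e)\log n)$ queries, including the tests $\mathrm{MQ}(x^R)$ and the final binary search. Its hypotheses have at most $m$ terms and use only the recorded signs. There are at most $e+1$ phases. $\square$

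Taking $m=2$ gives the $O(e^2\log n)$ bound of [5, Theorem 9].

## 5 REVISING READ-ONCE FORMULAS

Here no variable occurs twice in $\varphi$, and $f$ is obtained from $\varphi$ by a substitution $\sigma$ that fixes at most $e$ variables. We eliminate constants from $\varphi$, move negations to the leaves, rename literals, and split gates. We may then assume that $\varphi$ is a binary tree of AND and OR gates with distinct variables at its leaves.

For a node $u$, let $\varphi_u$ be the subformula at $u$, and let $f_u$ be the monotone function it computes after applying $\sigma$. Call $u$ *dead* if $f_w$ is constant for some node $w$ at or above $u$, and *live* otherwise.

Define $g_u(x)$ to be the value of $f$ on the following instance. Variables of $\varphi_u$ keep their values from $x$. Every other variable is set to 1 if its lowest common ancestor with $u$ is an AND gate, and to 0 if it is an OR gate. One membership query evaluates $g_u(x)$.

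**Lemma 7** *If $u$ is the root or has a live parent, then $g_u=f_u$. Moreover, any node $u$ is live if and only if $g_u(\mathbf 0)\ne g_u(\mathbf 1)$.*

*Proof.* For the first claim, take an AND gate strictly above $u$, and let $s$ be its child off the path to $u$. The gate is live, so $f_s$ is not identically 0. All variables of $\varphi_s$ are set to 1, so by monotonicity $f_s$ takes the value 1. The gate therefore passes on the value of its other child. OR gates are dual, and so $g_u=f_u$.

If $u$ is live, it follows that $g_u=f_u$ is monotone and nonconstant, so $g_u(\mathbf 0)\ne g_u(\mathbf 1)$. If $u$ is dead, then $f$ does not depend on the variables of $\varphi_u$, so $g_u$ is constant. $\square$

**Lemma 8** *Given a counterexample $x$ to $\varphi$, a dead node can be found with $O(\log n)$ membership queries.*

*Proof.* Call $u$ *wrong* if $g_u(x)\ne\varphi_u(x)$. The root is wrong. By Lemma 7, a live leaf is not wrong. The same lemma shows that at a live gate $u$ with operation $\circ$ and children $a,b$, we have $g_u=g_a\circ g_b$. So a wrong live gate has a wrong child. It thus suffices to find a wrong node with no wrong child.

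We maintain a connected set $S$ of nodes with two properties: its top node is wrong, and every wrong child of a node of $S$ is in $S$. Initially $S$ is the whole tree. Write $S_u$ for the set of nodes of $S$ at or below $u$.

While $|S|\ge2$, walk down from the top of $S$, always to a child $u$ with largest $|S_u|$, until $|S_u|\le\frac34|S|$. The preceding set had some size $p>\frac34|S|$. Since $p\ge2$,

$$|S_u|\ge\lfloor p/2\rfloor\ge p/3>|S|/4 .$$

Test $u$ with one query. Replace $S$ by $S_u$ if $u$ is wrong, and by $S\setminus S_u$ otherwise. Both properties are preserved, and $S$ loses at least a quarter of its nodes. After $O(\log n)$ tests, $S$ consists of a single wrong node with no wrong child. $\square$

**Theorem 9** *In the deletions-only model, a read-once formula at distance $e$ from the target can be revised in polynomial time with at most $e+1$ proper equivalence queries and $O(e\log n)$ membership queries.*

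*Proof.* Ask $\mathrm{EQ}(\varphi)$. If there is a counterexample, find a dead node by Lemma 8. On the path from the root to that node, the live nodes precede the dead ones. Binary search with the test of Lemma 7 finds the first dead node $u$ in $O(\log n)$ queries. Then $f_u$ is the constant $c=g_u(\mathbf 0)$.

If $u$ is the root, then $f$ is the constant $c$, and we are done. Otherwise the parent of $u$ is live, so $c=1$ if that parent is an AND gate and $c=0$ if it is an OR gate. Fix the variables of $\varphi_u$ to $c$. This amounts to replacing the parent by the sibling of $u$.

The restriction of $\sigma$ to the remaining variables turns the new formula into $f$. It fixes fewer variables than $\sigma$ does, because $f_u$ is constant and $\varphi_u$ is not. We now repeat with the new formula. At most $e$ counterexamples can occur. $\square$

This proves [5, Theorem 10].
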